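# Closed Loops: A Short Proof of the Neural Race Reduction in Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Few models of learning are both nonlinear and exactly tractable. Gated deep linear networks are one such model, because of the neural race reduction of Saxe, Sodhani and Lewallen: when the pathway correlations are mutually diagonalizable, gradient flow from decoupled weights splits into one width-one network per mode. The existing derivation computes the matrix gradient on every edge and then transforms it. Here we prove the reduction, for arbitrary feedforward architectures, widths and gates, without computing that gradient. The loss is a sum over closed loops of modes, and a closed loop cannot change mode exactly once. Weights linking different modes therefore enter the loss only at second order, and all that remains is to differentiate a product of scalars. We recover the routing equations, prove a precise form of the race toward shared representations, and bound the error of the reduction for nearly decoupled weights.

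## 1. Introduction

Solvable models have supplied much of what is known about how neural networks learn. In a deep linear network whose weights start aligned with the singular vectors of the data, each singular mode is learned independently (Saxe et al., 2014). Saxe et al. (2022) extended this picture to Gated Deep Linear Networks (GDLNs), in which many pathways share weights and are switched on or off from one example to the next. Their main result, the *neural race reduction* (their Eq. 10), underlies their account of shared representations and later work on ReLU networks (Jarvis et al., 2025).

Their derivation is elementary, but it is a matrix computation in three stages. It first obtains the gradient at arbitrary weights by cutting every path at every edge. It then inserts singular value decompositions and cancels orthogonal factors. Finally it commutes diagonal matrices to rejoin the pieces of each path. We show that one observation about the loss can replace this computation.

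This paper makes three contributions: (i) We give a short, self-contained proof of the reduction that differentiates only scalars (Section 3). (ii) We recover the routing equations and prove that the most shared gating scheme wins from small, equal, decoupled weights (Sections 4.1 and 4.2). (iii) We show that an initial coupling of size $\delta$ changes the mode dynamics by only $O(\delta^2)$ on bounded time intervals (Section 4.3). The proof in (i) uses nothing from the later sections or the appendices.

## 2. Gated Deep Linear Networks

We use the model of Saxe et al. (2022). The architecture is a finite directed acyclic graph without isolated nodes. Each node $v$ is a layer of $|v|$ neurons. Each edge $e$, from $s(e)$ to $t(e)$, carries a $|t(e)|\times|s(e)|$ matrix $W_e$. Inputs are the nodes with no incoming edge, and outputs are those with no outgoing edge.

An example supplies a vector $x_v$ at each input, a target $y_v$ at each output, and real gates $g_v$ and $g_e$ that do not depend on the weights. The activity is $h_v=x_v$ at inputs, and elsewhere

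$$
h_v=g_v\sum_{e:\,t(e)=v}g_eW_eh_{s(e)}. \tag{1}
$$

A *path* $p$ always runs from an input $s(p)$ to an output $t(p)$. We write $\mathcal P(e)$ for the paths through $e$ and $\mathcal T(v)$ for the paths ending at $v$. Let $W_p$ be the ordered product of the weights on $p$, and let $g_p$ be the product of the gates on its edges and non-input nodes. Unrolling (1) at an output $v$ gives

$$
h_v=\sum_{p\in\mathcal T(v)}g_pW_px_{s(p)}. \tag{2}
$$

## 3. Gradient Flow and Its Reduction

The weights follow gradient flow on the squared error, with time constant $\tau>0$:

$$
\mathcal L=\frac12\Big\langle\sum_{v\text{ output}}\|y_v-h_v\|^2\Big\rangle,
\qquad
\tau\frac{d}{dt}W_e=-\frac{\partial\mathcal L}{\partial W_e}. \tag{3}
$$

Brackets denote the average over examples, and $y_v$ and $g_px_{s(p)}$ are assumed to have finite second moments. The pathway correlations are

$$
\Sigma^{yx}(p)=\big\langle g_p\,y_{t(p)}x_{s(p)}^T\big\rangle,
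\qquad
\Sigma^{x}(j,p)=\big\langle g_jg_p\,x_{s(j)}x_{s(p)}^T\big\rangle. \tag{4}
$$

Putting (2) into the loss and expanding the square gives

$$
\mathcal L=\mathcal L_0-\sum_p\operatorname{tr}\big(W_p^T\,\Sigma^{yx}(p)\big)
+\frac12\sum_p\sum_{j\in\mathcal T(t(p))}\operatorname{tr}\big(W_p^TW_j\,\Sigma^x(j,p)\big), \tag{5}
$$

where $\mathcal L_0$ is constant. The loss is thus a polynomial, so the flow has unique solutions.

### 3.1 Exact reduction from closed loops

Suppose each node $v$ has a matrix $R_v$ with $|v|$ rows and orthonormal columns. The correlations are *mutually diagonalizable* if

$$
\Sigma^{yx}(p)=R_{t(p)}\,S(p)\,R_{s(p)}^T,
\qquad
\Sigma^x(j,p)=R_{s(j)}\,D(j,p)\,R_{s(p)}^T, \tag{6}
$$

with every $S(p)$ and $D(j,p)$ diagonal. Saxe et al. write $U_v$ for $R_v$ at outputs and $V_v$ at inputs. At hidden nodes $R_v$ is arbitrary. The weights are *decoupled* if

$$
W_e=R_{t(e)}\,B_e\,R_{s(e)}^T\quad\text{with every }B_e\text{ diagonal}. \tag{7}
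$$

None of these matrices needs to be square.

**Theorem (neural race reduction; Saxe et al., 2022).** *Assume (6). Weights that start decoupled remain decoupled under (3), and*

$$
\tau\frac{d}{dt}B_e=\sum_{p\in\mathcal P(e)}B_{p\setminus e}\Big[S(p)-\sum_{j\in\mathcal T(t(p))}B_j\,D(j,p)\Big]. \tag{8}
$$

Here $B_j$ is the product of the $B$'s along $j$, and $B_{p\setminus e}$ is the product along $p$ with $e$ omitted. Equation (8) is read at each diagonal position $\alpha$ of $B_e$ separately. A matrix too small to have that position contributes zero, and an empty product is one.

**Proof.** Say that column $\alpha$ of each $R_v$ has *mode* $\alpha$. Extend these columns to an orthonormal basis of the layer, giving each added vector a mode used nowhere else in the network. Write all matrices in these bases, which changes neither traces nor the gradient flow. Call an entry *crossing* if its row and column have different modes. Then (6) says that the correlations have no nonzero crossing entries, and (7) says the same of the weights. Let $b_e^\alpha$ be the $(\alpha,\alpha)$ entry of $W_e$, or zero if there is none, and put $b_p^\alpha=\prod_{e\in p}b_e^\alpha$.

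Expand each trace in (5) into entries of its individual factors:

$$
\operatorname{tr}(A_1A_2\cdots A_k)=\sum_{\alpha_1,\dots,\alpha_k}(A_1)_{\alpha_1\alpha_2}(A_2)_{\alpha_2\alpha_3}\cdots(A_k)_{\alpha_k\alpha_1}.
$$

The loop $\alpha_1,\dots,\alpha_k,\alpha_1$ ends where it starts, so **it either keeps one mode throughout or changes mode at least twice**. In a nonzero term, every change occurs at a weight. Hence, for all weights,

$$
\mathcal L=\mathcal L_0+\sum_\alpha\ell_\alpha+Q, \tag{9}
$$

where every monomial of $Q$ has degree at least two in the crossing weights, and the loops that keep mode $\alpha$ contribute

$$
\ell_\alpha=-\sum_p b_p^\alpha\,S(p)_{\alpha\alpha}+\frac12\sum_p\sum_{j\in\mathcal T(t(p))}b_p^\alpha\,b_j^\alpha\,D(j,p)_{\alpha\alpha}. \tag{10}
$$

At decoupled weights $\nabla Q=0$. The crossing weights therefore have zero velocity there, and by uniqueness they stay zero. The other weights follow $\tau\dot b_e^\alpha=-\partial\ell_\alpha/\partial b_e^\alpha$. This is (8), because $D(j,p)_{\alpha\alpha}=D(p,j)_{\alpha\alpha}$ by (4), and $\partial b_p^\alpha/\partial b_e^\alpha$ equals $b_{p\setminus e}^\alpha$ if $e\in p$ and zero otherwise. ∎

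The proof needs no matrix gradient, no cutting of paths, and no cancelling or reordering of matrix factors. It also shows where each feature of the reduction comes from.

**Independent modes.** A crossing weight affects the loss only together with a second crossing factor that lets the loop close. When all crossing weights vanish, none of them receives a gradient.

**Shared edges.** Each $\ell_\alpha$ has the form of (5) for a width-one network on the same graph. An edge receives one gradient term for every path containing it.

## 4. Applications to routing and initialization

In the routing task of Saxe et al. (2022), a *route* pairs one of $M$ input nodes with one of $M$ output nodes. There are $KM$ trained routes, and each input and each output belongs to $K$ of them. An example selects a trained route uniformly. Independently, it draws that route's input and target from a base dataset with $\langle yx^T\rangle=USV^T$ and $\langle xx^T\rangle=VDV^T$.

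We take $R_v=V$ at inputs and $R_v=U$ at outputs. We fix one mode $\alpha$ and write $\sigma=S_{\alpha\alpha}$ and $d=D_{\alpha\alpha}$. Derivations for Sections 4.1 and 4.2 are in Appendix B.

### 4.1 A shared hidden pathway

Let all inputs feed one hidden layer, which feeds a second hidden layer, which feeds all outputs. The gates open only the path of the selected route. Start from decoupled weights, with a common value $u$ on the first- and third-layer edges and value $w$ on the middle edge. Then (8) becomes

$$
\tau\dot u=\frac1M\,uw\,(\sigma-du^2w),\qquad \tau\dot w=u^2(\sigma-du^2w). \tag{11}
$$

Since $C=Mu^2-w^2$ has zero derivative, one separable equation remains:

$$
\tau\dot w=\frac{w^2+C}{M}\Big(\sigma-\frac{d\,w\,(w^2+C)}{M}\Big). \tag{12}
$$

These are Eqs. 13–15 of Saxe et al. (2022).

### 4.2 The race between gating schemes

Now take $K=M$. For a divisor $q$ of $M$, the *scheme of size $q$* splits the inputs, and likewise the outputs, into groups of $q$. Each pair of an input group and an output group is connected through its own two hidden layers, as in Section 4.1. Every middle edge is then shared by $P=q^2$ routes.

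Place schemes of sizes $q_1,\dots,q_m$ in parallel between the same inputs and outputs. On each example, open the selected route's path in every scheme. Start from decoupled weights, with value $u_k$ on the outer edges of scheme $k$ and $w_k$ on its middle edges. Scheme $k$ contributes $a_k=u_k^2w_k$ to each route, and

$$
\tau\dot u_k=\frac{q_k}{M^2}\,u_kw_k\,r,\qquad
\tau\dot w_k=\frac{q_k^2}{M^2}\,u_k^2\,r,\qquad
r=\sigma-d\sum_{l=1}^m a_l. \tag{13}
$$

For $m=1$ these are Eqs. 16–17 of Saxe et al. (2022), who argue from the rates that the most shared scheme should dominate. The following statement makes this precise.

**Proposition 1.** *Let $\sigma,d>0$, and let $q_1>q_k$ for all $k\ge2$. Start every $u_k$ and $w_k$ at $\varepsilon>0$, where $m\varepsilon^3<\sigma/d$. Then $\sum_ka_k(t)\to\sigma/d$, while $0<a_k(t)\le c\,\varepsilon^3$ for all $k\ge2$ and $t\ge0$. The constant $c$ depends only on $q_1,\dots,q_m$.*

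The most shared scheme therefore learns all but $O(\varepsilon^3)$ of the mode.

### 4.3 Nearly decoupled initialization

Identity (9) holds at all weights, so it also controls the error of the reduction when the initial weights are not decoupled. Consider any GDLN satisfying (6). Let $n$ collect its crossing weights and $b$ the others. Norms are Euclidean norms of all entries.

**Proposition 2.** *Fix the network, the data, $\tau$, and $\rho,T>0$. There is a constant $C'$ such that every solution of (3) with $\|W(0)\|\le\rho$ and $\|n(0)\|=\delta$ satisfies*

$$
\|n(t)\|\le C'\delta,\qquad \|b(t)-\bar b(t)\|\le C'\delta^2\qquad(0\le t\le T),
$$

*where $\bar b$ solves (8) with $\bar b(0)=b(0)$.*

The proof is in Appendix C. The constant depends on $T$, so this does not explain why training from small random weights tracks the reduction over long times, as Saxe et al. (2022) observe in simulations.

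## 5. Related Work

**Decoupling in linear networks.** Decoupled initial conditions, and conserved differences of squared weights, appear in Saxe et al. (2014). Gidel et al. (2019) study discrete steps and approximately commuting correlations. Radhakrishnan et al. (2020) characterize when alignment is preserved in a chain of layers, by substituting into the gradient update. Wendin and Altafini (2025) write the loss of a chain as a trace involving its adjacency matrix and obtain the preservation of decoupling from the resulting matrix flow.

**Gated and multi-pathway networks.** The model, the theorem, the routing task and the idea of a race are due to Saxe et al. (2022), the closest prior work. Jarvis et al. (2025) present the reduction by the same route. Shi et al. (2022) analyze winner-take-all competition between ungated parallel pathways. In that setting, Kim and Lee (2026) show that gradient descent preserves aligned weights and that the loss on those weights is a sum of scalar losses. Identity (9) also describes the loss away from the aligned weights, which is why it gives invariance and the reduced equations together.

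**Loops and symmetry.** Expanding a trace over closed walks is classical, as in the moment method of Wigner (1955). So is the principle that off-diagonal perturbations move simple eigenvalues only at second order. The absence of linear terms in $Q$ can also be deduced from invariance of the loss under reversing the sign of one mode in every layer. In that form it is an instance of the symmetry principle of Palais (1979), versions of which are developed for neural networks by Chen et al. (2023) and Ziyin (2024). Our proof invokes none of these results. Its contribution is to apply the loop count to the neural race reduction, which we have not seen done elsewhere.

**Small initialization.** The proof of Proposition 1 uses the integrated residual as a clock, a device familiar from Gunasekar et al. (2017) and Woodworth et al. (2020). The sharp separation between competing components in deep models at small initialization is studied by Gissin et al. (2020).

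## 6. Conclusion

The neural race reduction follows from the form of the loss. Once the correlations are diagonal, weights that link different modes appear only in terms of degree two or more, so the gradient at decoupled weights is that of independent scalar networks. This gives the theorem in its original generality, along with a second-order error bound near decoupled weights. A natural next step is to use the explicit terms of $Q$ to study when coupling decays over long times.

## A. Gradient flow at arbitrary weights

**Existence for all time.** Along (3) we have $\dot{\mathcal L}=-\tau\|\dot W\|^2$ and $\mathcal L\ge0$. By Cauchy–Schwarz,

$$
\|W(t)-W(0)\|^2\le t\int_0^t\|\dot W\|^2\le \frac{t}{\tau}\,\mathcal L(W(0)). \tag{14}
$$

Solutions cannot escape in finite time, so the theorem holds for all $t\ge0$.

**The matrix equation.** Although our proof does not need it, the general gradient formula of Saxe et al. (2022, Eqs. 3–4) also follows from (5). Treat the $W_p$ as independent variables. Since $\Sigma^x(p,j)=\Sigma^x(j,p)^T$, the negative gradient of (5) with respect to $W_p$ is

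$$
\mathcal E(p)=\Sigma^{yx}(p)-\sum_{j\in\mathcal T(t(p))}W_j\Sigma^x(j,p).
$$

For $e\in p$, write $W_p=W_{\bar t(p,e)}W_eW_{\bar s(p,e)}$, where the outer factors are the products after and before $e$. The chain rule gives

$$
\tau\dot W_e=\sum_{p\in\mathcal P(e)}W_{\bar t(p,e)}^T\,\mathcal E(p)\,W_{\bar s(p,e)}^T.
$$

## B. Routing equations and the race

**Derivation of (11) and (13).** Each path serves exactly one route, and $g_p$ is the indicator that this route is selected. Thus $S(p)=S/(KM)$ if $p$ serves a trained route, and $D(j,p)=D/(KM)$ if $j$ and $p$ serve the same trained route. All other correlations vanish. In mode $\alpha$, the bracket in (8) is therefore zero on untrained routes. On a trained route it is $(\sigma-da)/(KM)$, where $a$ is the sum of $b_j^\alpha$ over the paths serving that route.

The factor $b^\alpha_{p\setminus e}$ is $uw$ for an outer edge and $u^2$ for a middle edge. In Section 4.1 these edges lie on $K$ and $KM$ trained paths respectively, which gives (11). In scheme $k$ of Section 4.2 they lie on $q_k$ and $q_k^2$ paths, which gives (13). In both cases, edges assigned the same variable have the same velocity, so their values remain equal by uniqueness.

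**Proof of Proposition 1.** Let $\beta_k(\theta)$ solve

$$
\beta_k'=q_k(\beta_k^2+q_k-1),\qquad\beta_k(0)=1.
$$

It increases to infinity as $\theta$ approaches

$$
\Theta_k=\int_1^\infty\frac{d\beta}{q_k(\beta^2+q_k-1)}<\infty.
$$

The integrand strictly decreases with $q_k$, so $\Theta_1<\Theta_k$ for $k\ge2$. Put $A_k=\beta_k(\beta_k^2+q_k-1)/q_k$, which increases from $1$ to infinity on $[0,\Theta_k)$. Define $\theta(t)$ by

$$
\tau\dot\theta=\frac{\varepsilon}{M^2}\Big(\sigma-d\varepsilon^3\sum_kA_k(\theta)\Big),\qquad\theta(0)=0.
$$

The right side is positive at $\theta=0$ and strictly decreases to $-\infty$ on $[0,\Theta_1)$. Hence $\theta(t)$ exists for all $t\ge0$ and increases to the unique zero of the right side, which lies below $\Theta_1$.

Now set

$$
w_k=\varepsilon\beta_k(\theta),\qquad
u_k=\varepsilon\sqrt{\big(\beta_k(\theta)^2+q_k-1\big)/q_k}.
$$

Both start at $\varepsilon$, and $a_k=\varepsilon^3A_k(\theta)$, so $\tau\dot\theta=\varepsilon r/M^2$. The chain rule gives the equation for $w_k$ in (13). Differentiating $q_ku_k^2=w_k^2+(q_k-1)\varepsilon^2$ gives the equation for $u_k$. By uniqueness, this is the solution of (13).

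Since $\theta(t)$ tends to the zero found above, $r\to0$, which means $\sum_ka_k\to\sigma/d$. For $k\ge2$ we have $0<a_k(t)\le\varepsilon^3A_k(\Theta_1)$. The number $A_k(\Theta_1)$ is finite and depends only on $q_1$ and $q_k$. ∎

## C. Error bound near decoupled weights

**Proof of Proposition 2.** By the theorem, $(\bar b,0)$ is itself a solution of (3), and its initial norm is at most $\rho$. By (14), both it and $(b,n)$ stay for $t\le T$ in a ball whose radius depends only on the fixed quantities.

Every monomial of $Q$ has degree at least two in $n$. On this ball, therefore, $\nabla_nQ=O(\|n\|)$ and $\nabla_bQ=O(\|n\|^2)$, while $\nabla\sum_\alpha\ell_\alpha$ is Lipschitz. By (9), there is a constant $c>0$ with

$$
\|\dot n\|\le c\|n\|,\qquad
\Big\|\frac{d}{dt}(b-\bar b)\Big\|\le c\|b-\bar b\|+c\|n\|^2.
$$

Grönwall's inequality gives first $\|n(t)\|\le\delta e^{ct}$ and then $\|b(t)-\bar b(t)\|\le\delta^2(e^{2ct}-e^{ct})$. Take $C'=e^{2cT}$. ∎
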